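# A Tight Growth Law for Skill Libraries in Lifelong Reinforcement Learning with Smoothed Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many value functions a lifelong agent must learn to generalise over a non-stationary stream of tasks with $n$ goals. Nangue Tasse et al. (2022) give bounds of $\lceil\log n\rceil$ and $n$ on the number of extended value functions, and later work reduces this number to two. Each extended value function, however, consists of $n$ ordinary ones. We remove this linear cost for streams in which each goal is made desirable by chance with probability $\sigma$, after which an adaptive adversary may add any further goals. For constant $\sigma$, and for environments and lifetimes of size polynomial in $n$, we show that $O(\log^2 n)$ ordinary value functions suffice. With high probability, their composition is everywhere at least as accurate as logical composition, whatever the dynamics. More generally, suppose that an optimal policy can end in at most $d$ desirable goals from any starting point. Over a wide range of lifetimes $t$, solving $t$ tasks optimally by composition then takes $\big(\Theta(\tfrac{\log t}{\sigma d})\big)^d\log n$ value functions, with matching upper and lower bounds. Finally, we give an agent that learns only tasks it is shown and decides for itself when to do so. Its library bound is independent of the number of states, the number of actions and the discount factor.

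## 1 Introduction

A lifelong reinforcement learning (RL) agent meets many tasks in one environment and cannot afford to learn each from scratch. When a task is a set of desirable goals among $n$ possible ones, there are $2^n$ tasks. Composition aims to solve them from a small library of learned skills. The question is how large that library has to become.

Nangue Tasse et al. (2022) address this question with the SOPGOL algorithm, which writes each new task as a Boolean expression in earlier ones. Their Theorem 1 bounds the loss of the composed policy. Their Theorem 2 bounds the eventual library size by $\lceil\log n\rceil$ from below and $n$ from above, and they ask whether assumptions on the task distribution give a tighter result. The best bound we know of is due to Terrés-Caballero & van Hoof (2026), who show that two well-chosen tasks are enough.

Two difficulties remain. First, these results count *extended* value functions, which hold a separate value function for each goal. Even a library of two therefore costs $\Theta(n)$ ordinary value functions. Second, logical composition is not optimal under stochastic dynamics, where exponentially many distinct optimal policies can occur (Terrés-Caballero & van Hoof, 2026).

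In this work, we address both difficulties for adversarial streams that contain some randomness. We introduce a composition rule over ordinary value functions, with an order parameter $d$. At $d=1$ it is at least as accurate as logical composition. Larger $d$ covers policies that hedge between several goals. We prove four results.

- **Transfer.** The rule satisfies a bound in every stochastic environment that sharpens both parts of the earlier Theorem 1 (Theorem 1).
- **Generalisation.** For fixed $d$, a polylogarithmic library achieves this bound at all states and in all rounds (Theorem 2).
- **Autonomy.** A second agent learns only presented tasks, and certifies its own performance from a start distribution. Its library bound does not involve the state space, the action space or the horizon (Theorem 3).
- **Optimality.** The growth rate in Theorem 2 is optimal up to a factor $c^d$, for an absolute constant $c$. Without an assumption on the stream, a linear library is unavoidable (Theorem 4).

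## 2 Background

We use the setting of Nangue Tasse et al. (2022). An environment has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel, a discount factor $\gamma\in[0,1)$, and a set $\mathcal G\subseteq\mathcal S$ of $n\ge2$ goals. Acting in a goal ends the episode. Rewards outside $\mathcal G$ are the same for all tasks.

We identify a task with its set $T\subseteq\mathcal G$ of desirable goals. Goals in $T$ pay $r_{\rm MAX}$ and other goals pay $r_{\rm MIN}$. Write $r_\Delta=r_{\rm MAX}-r_{\rm MIN}$. We assume that the agent knows the goal set of the current task.

Let $Q_T^\pi,V_T^\pi$ be the value functions of a policy $\pi$ in task $T$, and let $Q_T^*,V_T^*$ be the optimal ones. We call these *ordinary* value functions. Define
$$\mu^\pi(s,a,g)=\mathbb E_\pi\Big[\sum_{h\ge0}\gamma^h\mathbf 1_{s_h=g}\ \Big|\ s_0=s,\ a_0=a\Big].$$
An episode visits at most one goal, so $\sum_g\mu^\pi(s,a,g)\le1$. Moreover,
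$$Q_T^\pi(s,a)=Q_\varnothing^\pi(s,a)+r_\Delta\sum_{g\in T}\mu^\pi(s,a,g).\tag{1}$$
Hence $Q_T^*$ is nondecreasing in $T$, and $Q^*_{\mathcal G}\le Q^*_\varnothing+r_\Delta$. The same holds for $V_T^*$.

### 2.1 Logical composition

The extended value function $\bar Q_T^*(s,g,a)$ of Nangue Tasse et al. (2022) is the optimal value when every goal other than $g$ is made to pay $r_{\rm MIN}$. In our notation, its slice at $g$ is $Q^*_{T\cap\{g\}}$. With exact values and an expressible task, SOPGOL acts greedily on
$$Q_{SOP}=\max_{g\in\mathcal G}Q^*_{T\cap\{g\}}=\max_{C\subseteq T,\ |C|\le1}Q_C^*.\tag{2}$$
Selecting slices from $\bar Q^*_{\mathcal G}$ and $\bar Q^*_\varnothing$, as Terrés-Caballero & van Hoof (2026) do, gives the same function. It requires the ordinary value functions of the $n$ singletons and of $\varnothing$.

For an expressible task and values learned to accuracy $\epsilon$, Theorem 1 of Nangue Tasse et al. (2022) gives
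$$\|Q^*_T-Q^\pi_T\|_\infty\le\frac{2}{1-\gamma}\big(\mathbf 1_{|T|\ge2}\,r_\Delta+\epsilon\big).\tag{3}$$
Under deterministic dynamics, it also bounds the error of the composed value function by $\epsilon$.

## 3 Lifelong transfer with ordinary value functions

### 3.1 Smoothing the lifelong problem

A *$p$-random* subset of a finite set contains each element independently with probability $p$.

**Definition 1.** Let $\sigma\in(0,1]$. A sequence $X_1,X_2,\dots$ of subsets of a finite set is *$\sigma$-smooth* if there are sets $R_t\subseteq X_t$ and a filtration $(\mathcal F_t)$ such that $X_t,R_t$ are $\mathcal F_t$-measurable, and $R_t$ is $\sigma$-random and independent of $\mathcal F_{t-1}$.

The adversary may thus inspect both the history and $R_t$ before choosing the task. The uniform distribution over tasks is $\frac12$-smooth. Any adaptive stream becomes $\sigma$-smooth if the label of each goal is flipped independently with probability $\sigma\le\frac12$.

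Smoothness alone does not help SOPGOL. In round $t\le n$, make every goal except the $t$-th desirable, and decide the $t$-th by a fair coin. This stream is $\frac12$-smooth. A task $\mathcal G\setminus\{g\}$ is not a Boolean combination of fewer than $n-1$ other tasks of this form. SOPGOL therefore stores at least $n/2-1$ extended value functions in expectation.

### 3.2 Composition of order $d$

Fix an integer $d\ge1$, and call a set *small* if it has at most $d$ elements.

**Definition 2.** The *order-$d$ value* of a task and its *residual* are
$$Q_T^{[d]}=\max_{\text{small }C\subseteq T}Q_C^*,\qquad \Delta_d(T)=\|Q_T^*-Q_T^{[d]}\|_\infty .$$

By (2), $Q_{SOP}=Q_T^{[1]}\le Q_T^{[2]}\le\dots\le Q_T^{[n]}=Q_T^*$. In particular, $\Delta_1(T)$ is exactly the error of logical composition with perfectly learned skills.

The residual is small when optimal policies concentrate on few goals. Fix an optimal deterministic stationary policy $\pi_T$ for each task. Let $D_T(s,a)$ consist of the $\min\{d,|T|\}$ goals of $T$ with the largest $\mu^{\pi_T}(s,a,g)$, and put
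$$\tau_d=\max_{T,s,a}\ \sum_{g\in T\setminus D_T(s,a)}\mu^{\pi_T}(s,a,g)\ \le\ 1.$$

**Proposition 1.** *We have $\Delta_d(T)\le\mathbf 1_{|T|>d}\,r_\Delta\tau_d$. If the dynamics are deterministic, then $\tau_1=0$. If every state-action pair has at most $b$ successors, then $\tau_{b^h}\le\gamma^{h+1}$ for every integer $h\ge0$.*

Computing $Q_T^{[d]}$ from its definition takes about $n^d$ value functions. We instead use a library $\mathcal W$ of overlapping tasks, always including $\mathcal G$, with learned values $\tilde Q_W$.

**Definition 3.** The *order-$d$ composition* of the library for task $T$ is
$$\hat Q_T(s,a)=\max_{\text{small }C\subseteq T}\ \ \min_{W\in\mathcal W:\ W\supseteq C}\tilde Q_W(s,a).\tag{4}$$

With $\max$ as disjunction and $\min$ as conjunction, this is a sum of products. It uses neither negation nor goal slices.

### 3.3 Transfer to a new task

For an integer $K\ge1$, write
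$$\Lambda_K=(eK/\sigma)^d,\qquad \beta_K=(2/\sigma)^d e^{-dK/2}.$$
We will learn random tasks that are $K$ times sparser than the random part of the stream. All proofs are in Appendix A.

**Theorem 1.** *Consider any environment. Let $\mathcal W$ contain $\mathcal G$ and $m$ independent $(\sigma/K)$-random tasks, with $\|\tilde Q_W-Q_W^*\|_\infty\le\epsilon$ for all $W\in\mathcal W$. Let $R$ be $\sigma$-random. For each $(s,a)$, with probability at least $1-\beta_K-(n+1)^de^{-m/\Lambda_K}$, every task $T\supseteq R$ satisfies*
$$Q_T^{[d]}(s,a)-\epsilon\ \le\ \hat Q_T(s,a)\ \le\ Q_T^*(s,a)+\epsilon.\tag{5}$$
*If (5) holds at all pairs and $\pi$ is greedy for $\hat Q_T$, then*

*(i)* $\|Q_T^*-Q_T^\pi\|_\infty\le\dfrac{\gamma}{1-\gamma}\big(\Delta_d(T)+2\epsilon\big)$,

*(ii)* $\|Q_T^*-\hat Q_T\|_\infty\le\Delta_d(T)+\epsilon$.

With exact values, (5) gives $Q_{SOP}\le\hat Q_T\le Q_T^*$. The new estimate is thus at least as close to the optimal value as the earlier one, with no assumption on the dynamics. By Proposition 1, the bound in (i) is never larger than (3). Part (ii) recovers the earlier deterministic guarantee and extends it to every stochastic environment with $\tau_d=0$.

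### 3.4 Generalisation over a task stream

Our first agent, Algorithm 1 in Appendix B, applies Theorem 1 on a doubling schedule. Given $d$, $\sigma$ and $\delta\in(0,1)$, let
$$\kappa_t=2\ln\frac2\sigma+\frac2d\ln\frac{4t^2|\mathcal S||\mathcal A|}{\delta}.$$
The agent keeps $K$ equal to the least power of two that is at least $\kappa_t$. It learns a new batch of $(\sigma/K)$-random tasks whenever $K$ changes. Let $N_t$ denote the number of tasks learned by the end of round $t$.

**Theorem 2.** *Consider any environment and any $\sigma$-smooth stream $T_1,T_2,\dots$, with values learned to accuracy $\epsilon$. With probability at least $1-\delta$, Algorithm 1 satisfies (5) for $T_t$ at all state-action pairs in all rounds $t$. Hence it satisfies Theorem 1(i) and (ii) in all rounds. The number of ordinary value functions it learns is*
$$N_t\le1+4\Big(\frac{2e\kappa_t}{\sigma}\Big)^d\ln\frac{4\kappa_t(n+1)^d|\mathcal S||\mathcal A|}{\delta}.$$

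For example, take $d=1$, constant $\sigma$ and $\delta$, and $|\mathcal S||\mathcal A|$ and $t$ polynomial in $n$. The library sizes compare as follows.

| Method | Ordinary value functions |
|---|---|
| Nangue Tasse et al. (2022) | $n\lceil\log n\rceil$ to $n^2$ |
| Terrés-Caballero & van Hoof (2026) | $2n$, of which at most $n+1$ are distinct here |
| Theorem 2 (smooth streams) | $O(\log^2n)$ |

The new method need never be much more expensive than the old. If the next batch would take the library above $(n+1)^d$ tasks, the agent can instead learn all small sets and stop. Inequality (5) then holds for every task.

### 3.5 Deciding when to learn

Algorithm 1 chooses its own training tasks and must know $\sigma$. Our second agent does neither. It starts from the two bounding tasks $\varnothing$ and $\mathcal G$, whose values SOPGOL's negation also uses, and afterwards learns only tasks from the stream.

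For each learned task $W$, it stores $V_W^*$, $\pi_W$ and the labels $D_W(s):=D_W(s,\pi_W(s))$. Under deterministic dynamics with $d=1$, the label records which desirable goal the policy reaches. For a new task $T$, the agent computes
$$U_T(s)=\max_{\text{small }C\subseteq T}\ \min_{W\in\mathcal W:\,W\supseteq C}V_W^*(s),\qquad L_T(s)=\max_{W\in\mathcal W:\,D_W(s)\subseteq T}V_W^*(s).$$
Fix a start distribution $\rho$ and a tolerance $\alpha>0$. If
$$\mathbb E_{s\sim\rho}\big[(U_T(s)-L_T(s))_+\big]>\alpha,\tag{6}$$
the agent learns $T$. Otherwise, from start state $s$, it follows the policy $\pi_W$ attaining $L_T(s)$ for the whole episode. This is Algorithm 2.

This agent also benefits from correlations between goals. We say that a stream *has $k$ features* if there are fixed sets $F_1,\dots,F_k\subseteq\mathcal G$ with
$$T_t=\bigcup_{f\in X_t}F_f\quad\text{for some }X_t\subseteq\{1,\dots,k\}.$$
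Features may overlap, as colours and shapes do. Every stream has $n$ features, namely the singletons. The agent is told neither the features nor $k$.

**Theorem 3.** *Run Algorithm 2 in any environment on any stream with $k\ge1$ features.*

*(i) In every round, its policy $\pi$ satisfies $\mathbb E_{s\sim\rho}[V^*_{T_t}(s)-V^\pi_{T_t}(s)]\le\alpha+2r_\Delta\tau_d$.*

*(ii) For all $t$, we have $N_t\le2+2(k+1)^d\,r_\Delta/\alpha$.*

*(iii) If $(X_t)$ is $\sigma$-smooth, then*
$$\mathbb E N_t\le2+\frac{r_\Delta}{\alpha}\left(\frac{77}{\sigma}\Big(1+\frac{\ln t}{d}\Big)\right)^d\ln(k+1).$$

Parts (i) and (ii) need no randomness in the stream, and (i) has no factor $1/(1-\gamma)$. In a deterministic environment with $d=1$, the agent is $\alpha$-optimal from $\rho$ on every task. It learns $2+O(kr_\Delta/\alpha)$ tasks in its whole lifetime, however many goals there are.

## 4 Lower bounds

A lower bound has to specify what counts as composition, since an agent that plans in a full model needs no library.

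**Definition 4.** A *local agent* may learn any tasks in any rounds, and may choose them with full knowledge of the environment. Its action at state $s$ must be a fixed function of $s$, its random seed, the tasks presented so far, the learned goal sets $W$ and the rounds in which they were learned, and the exact values $Q_W^*(s,\cdot)$.

Algorithm 1 is local. So are SOPGOL's composition and slice selection, with each slice counted as one task.

**Theorem 4.** *Let $\gamma\in(0,1)$, $r_{\rm MIN}=0$ and $r_{\rm MAX}=1$.*

*(i) Let $\sigma\le\frac12$ and $\max\{n^2,(e^2/\sigma)^{4d}\}\le t\le e^{\sigma\sqrt n}$, and let $T_1,\dots,T_t$ be independent and $\sigma$-random. For every local agent there is an environment with $n$ goals, $|\mathcal S|\le3n+2$, $|\mathcal A|\le\min\{t,n^d\}$ and $\tau_d=0$ in which the following holds with probability at least $\frac12$. Either the agent prescribes a suboptimal action at some state in some round, or*
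$$N_t>\Big(\frac{\ln t}{96\,\sigma d}\Big)^d\log_2n .$$

*(ii) On the stream of the $n$ singleton tasks, a local agent that is optimal at every state of every deterministic environment learns $\Omega(n)$ tasks in the worst case.*

For the parameters in (i) and $\delta=\frac14$, we have $\kappa_t=O(\frac{\ln t}{d})$, and the logarithm in Theorem 2 is $O(d\ln n)$. With exact values, Algorithm 1 is optimal at every state whenever (5) holds and $\tau_d=0$. The minimax library size for success with probability $\frac34$ in this class is therefore
$$\left(\Theta\Big(\frac{\log t}{\sigma d}\Big)\right)^d\log n,$$
with absolute constants inside $\Theta$. For $d=1$ the hard environments are deterministic, and the rate is $\Theta(\sigma^{-1}\log t\log n)$.

The construction also shows that the power of $\log t$ in Theorem 3(iii) is necessary for agents that replay a stored policy (Appendix A.6). We do not claim that its dependence on $\alpha$ or its factor $\ln(k+1)$ is optimal.

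## 5 Related work

The closest line of work is the Boolean task algebra of Nangue Tasse et al. (2020; 2022), which builds on the disjunctive composition of Van Niekerk et al. (2019). The reduction to two extended value functions is used by Nangue Tasse et al. (2024). Terrés-Caballero & van Hoof (2026) formalise it for deterministic undiscounted problems and give a stochastic example with $2^n-1$ distinct optimal actions. These methods cover all tasks at a cost linear in $n$. Theorem 4(ii) shows that this cost cannot be lowered without restricting the stream. Successor features (Barreto et al., 2017) likewise use one coordinate per goal in our setting. The idea of learning a task only when upper and lower value bounds disagree appears in the policy caches of Nemecek & Parr (2021), and Alegre et al. (2022) use optimistic bounds to choose tasks. Unions of hidden features are studied in supervised lifelong learning by Balcan et al. (2015).

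Our composition rule has antecedents in group testing. For $d=1$, the inner minimum in (4) is the tropical COMP decoder (Paligadu et al., 2023) for the model of Wang et al. (2022), which descends from Kautz & Singleton (1964). For larger $d$, it is related to cover-free designs (D'yachkov et al., 2014) and to the elimination algorithm of Valiant (1984). Group testing assumes that few items or sets are defective, whereas Theorem 1 uses only the monotonicity of $T\mapsto Q_T^*$. Our stream model follows the semi-random approach of Blum & Spencer (1995).

On the combinatorial side, Lovett et al. (2020) show that a width-$d$ decision list can be $\varepsilon$-approximated under the uniform distribution by $(2+\frac1d\log\frac1\varepsilon)^{O(d)}$ of its rules, and that this form is optimal. Our rates have the same shape, and we follow their strategy of discarding rules that are rarely the first to apply. We need only monotone lists, but require exponent exactly $d$ and an online adversary. For this we combine the sprinkling inequality of Bollobás & Thomason (1987), the disjoint-events argument used for set-pair inequalities (Tuza, 1987), and a closure step modelled on Razborov (1985) and Rossman (2014).

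## 6 Conclusion

On smoothed task streams, a polylogarithmic number of ordinary value functions gives the accuracy that logical composition obtains from linearly many. The same rule is optimal in stochastic environments whose optimal policies end in at most $d$ desirable goals, and we have determined its library size up to a factor $c^d$ over a wide range of lifetimes.

Our results count learned value functions. They do not bound the samples needed to learn a value function, to identify a task's goals, or to obtain the labels of Algorithm 2. Evaluating (4) directly involves up to $(n+1)^d$ sets, so the method is intended for small $d$. We have not evaluated it empirically.

## References

L. N. Alegre, A. L. C. Bazzan, and B. C. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. *ICML*, 2022.

M.-F. Balcan, A. Blum, and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.

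A. Barreto, W. Dabney, R. Munos, J. Hunt, T. Schaul, H. van Hasselt, and D. Silver. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. *Journal of Algorithms*, 19, 1995.

B. Bollobás and A. Thomason. Threshold functions. *Combinatorica*, 7, 1987.

A. D'yachkov, I. Vorobyev, N. Polyanskii, and V. Shchukin. Almost cover-free codes and designs. arXiv:1410.8566, 2014.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. *STOC*, 2020. arXiv:1909.10658.

G. Nangue Tasse, S. James, and B. Rosman. A Boolean task algebra for reinforcement learning. *NeurIPS*, 2020.

G. Nangue Tasse, S. James, and B. Rosman. Generalisation in lifelong reinforcement learning through logical composition. *ICLR*, 2022.

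G. Nangue Tasse, D. Jarvis, S. James, and B. Rosman. Skill machines: Temporal logic skill composition in reinforcement learning. *ICLR*, 2024.

M. Nemecek and R. Parr. Policy caches with successor features. *ICML*, 2021.

V. Paligadu, O. Johnson, and M. Aldridge. Small error algorithms for tropical group testing. arXiv:2309.07264, 2023.

A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281, 1985.

B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing*, 43, 2014.

E. Terrés-Caballero and H. van Hoof. A goal-set characterization of task composition in the Boolean task algebra. arXiv:2606.04053, 2026.

Zs. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics*, 3, 1987.

L. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.

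B. Van Niekerk, S. James, A. Earle, and B. Rosman. Composing value functions in reinforcement learning. *ICML*, 2019.

H.-P. Wang, R. Gabrys, and A. Vardy. Tropical group testing. arXiv:2201.05440, 2022.

## A Proofs of theoretical results

Throughout, $R(p)$ denotes a $p$-random set. When $K$ is fixed, we write $\eta=e^{-dK}$, $\Lambda=\Lambda_K$ and $\beta=\beta_K$. Thus
$$(\sigma/K)^d\eta^{1/K}=1/\Lambda,\qquad (2/\sigma)^d\sqrt\eta=\beta.$$
A set with $k$ elements has at most $(k+1)^d$ small subsets.

### A.1 Proof of Proposition 1

If $|T|\le d$, then $T$ is itself small and $\Delta_d(T)=0$. In general, let $D=D_T(s,a)$. By (1),
$$Q_T^*(s,a)\le Q_D^{\pi_T}(s,a)+r_\Delta\tau_d\le Q_D^*(s,a)+r_\Delta\tau_d\le Q_T^{[d]}(s,a)+r_\Delta\tau_d .$$

Under deterministic dynamics, $\mu^{\pi_T}(s,a,\cdot)$ is supported on at most one goal, so $\tau_1=0$.

With at most $b$ successors, consider the tree of trajectories of $\pi_T$ from $(s,a)$, cut at goals and at depth $h$. It has at most $b^h$ leaves, so at most $b^h$ goals can be reached by time $h$. All other goals together have $\mu^{\pi_T}$-mass at most $\gamma^{h+1}$. Keeping the $b^h$ heaviest goals of $T$ leaves no more mass than this. ∎

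### A.2 Lists of small sets

**Lemma 1.** *If a family $\mathcal N$ is closed under taking subsets and $J\ge1$ is an integer, then*
$$\Pr[R(\sigma/J)\in\mathcal N]\ge\Pr[R(\sigma)\in\mathcal N]^{1/J}.$$

*Proof.* The union of $J$ independent copies of $R(\sigma/J)$ is $p$-random for some $p\le\sigma$. It therefore lies in $\mathcal N$ with probability at least $\Pr[R(\sigma)\in\mathcal N]$. When it does, all $J$ copies lie in $\mathcal N$. ∎

Let $C_1,C_2,\dots$ be a finite list of distinct small sets. Entry $j$ *survives* a set $R$ if $C_j\cup R$ contains no earlier entry as a subset. We repeatedly use the following immediate fact.

> $(\ast)$ If $X\supseteq R$ and $C_j$ is the first entry contained in $X$, then entry $j$ survives $R$.

Let $q_j$ be the probability that entry $j$ survives $R(\sigma)$. Call the entry *heavy* if $q_j>\eta$ and *light* otherwise. Appending further entries does not change $q_j$. Call a set *exceptional* for the list if some light entry survives it.

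**Lemma 2.** *For every such list:*

*(i) Each heavy entry is the first entry contained in $R(\sigma/K)$ with probability at least $1/\Lambda$. In particular, at most $\Lambda$ entries are heavy.*

*(ii) We have $\sum_j\min\{q_j,\eta\}\le\beta$. In particular, $R(\sigma)$ is exceptional with probability at most $\beta$.*

*Proof.* Whether entry $j$ survives $R$ does not depend on $R\cap C_j$, and survival is preserved when $R$ shrinks. By Lemma 1, for every integer $J\ge1$,
$$\Pr[C_j\text{ is the first entry contained in }R(\sigma/J)]=(\sigma/J)^{|C_j|}\Pr[j\text{ survives }R(\sigma/J)]\ge(\sigma/J)^dq_j^{1/J}.$$
These events are disjoint for different $j$. Taking $J=K$ gives (i). Taking $J=2$ gives $\sum_j\sqrt{q_j}\le(2/\sigma)^d$, and (ii) follows from $\min\{q_j,\eta\}\le\sqrt{q_j\eta}$. ∎

### A.3 Proof of Theorem 1

Fix $(s,a)$ and let $f(X)=Q_X^*(s,a)$, which is nondecreasing in $X$. Replacing $\tilde Q_W$ by $Q_W^*$ changes (4) by at most $\epsilon$, so it suffices to prove (5) for $\epsilon=0$. The lower bound always holds, because $W\supseteq C$ implies $f(W)\ge f(C)$.

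For each small $C$, let $v_C$ be the least $v$ with $\Pr[f(C\cup R(\sigma))\le v]>\eta$. This exists because $\eta<1$ and $f$ takes finitely many values. By minimality,
$$\Pr[f(C\cup R(\sigma))<v_C]\le\eta .$$
We bound the failure probabilities of two events.

*Library event: for every small $C$, some sampled task $W\supseteq C$ has $f(W)\le v_C$.* Apply Lemma 1 to the family $\{Y:f(C\cup Y)\le v_C\}$. One sample works for $C$ with probability
$$(\sigma/K)^{|C|}\Pr[f(C\cup R(\sigma/K))\le v_C]\ge(\sigma/K)^d\eta^{1/K}=1/\Lambda .$$
The event therefore fails with probability at most $(n+1)^de^{-m/\Lambda}$.

*Task event: for every $T\supseteq R$ and every small $C\subseteq T$, we have $v_C\le f(T)$.* List all small sets in nonincreasing order of $v_C$. Suppose the event fails for $T$ and $C$, and let $C_j$ be the first entry contained in $T$. Then entry $j$ survives $R$ by $(\ast)$, and
$$f(C_j\cup R)\le f(T)<v_C\le v_{C_j}.$$
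For fixed $j$, survival has probability $q_j$, and the inequality $f(C_j\cup R)<v_{C_j}$ has probability at most $\eta$. The event therefore fails with probability at most $\sum_j\min\{q_j,\eta\}\le\beta$, by Lemma 2(ii).

On both events, $\hat Q_T(s,a)\le\max_{\text{small }C\subseteq T}v_C\le f(T)$. This proves (5).

Now let $\epsilon\ge0$ and suppose (5) holds at all pairs. Part (ii) is immediate. For (i), let $a^*$ be optimal at $s$. Then
$$Q_T^*(s,\pi(s))\ge\hat Q_T(s,\pi(s))-\epsilon\ge\hat Q_T(s,a^*)-\epsilon\ge V_T^*(s)-\Delta_d(T)-2\epsilon .$$
The Bellman equations give $\|Q_T^*-Q_T^\pi\|_\infty\le\gamma\|V_T^*-V_T^\pi\|_\infty$. Hence
$$\|V_T^*-V_T^\pi\|_\infty\le\Delta_d(T)+2\epsilon+\gamma\|V_T^*-V_T^\pi\|_\infty,$$
and (i) follows. ∎

### A.4 Proof of Theorem 2

Let $K_t$ be the least power of two that is at least $\kappa_t$. Since $\kappa_t>1$, we have $2\le K_t<2\kappa_t$. The batch for a value $K$ has size
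$$m_K=\left\lceil\Lambda_K\ln\frac{2K(n+1)^d|\mathcal S||\mathcal A|}{\delta}\right\rceil.\tag{7}$$
For this batch, the library event of Section A.3 fails at some pair with probability at most $\delta/(2K)$. The sum over $K=2,4,8,\dots$ is $\delta/2$.

In round $t$, the task event for $R_t$ and $K_t$ fails at some pair with probability at most $|\mathcal S||\mathcal A|\beta_{K_t}\le\delta/(4t^2)$. The sum over $t$ is less than $\delta/2$. Outside these failures, (5) holds at all pairs in all rounds. Tasks from earlier batches do no harm: they can only lower the minima in (4), and the lower bound in (5) holds for any library.

Finally, rounding up in (7) costs at most a factor of two, and $\Lambda_{2K}\ge2\Lambda_K$. Summing over the batches gives
$$N_t\le1+4\Lambda_{K_t}\ln\frac{2K_t(n+1)^d|\mathcal S||\mathcal A|}{\delta}.$$
Substituting $K_t<2\kappa_t$ completes the proof. ∎

### A.5 Proof of Theorem 3

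**Lemma 3.** *Let $X_1,\dots,X_t$ be subsets of a $k$-element set. Some rounds $u$ are marked, and each marked round has a small witness $Y_u\subseteq X_u$. Consider the conditions*

*(a) $Y_i\not\subseteq X_u$ for all marked $i<u$;*

*(b) $Y_u\not\subseteq X_i$ for all marked $i<u$.*

*Under either condition, at most $(k+1)^d$ rounds are marked. Suppose also that the sequence is $\sigma$-smooth, and that marks and witnesses are adapted to its filtration. Then, for every integer $K\ge1$, the expected number of marked rounds is at most $\Lambda+t\beta$ under (a), and at most $\Lambda(1+d\ln(k+1))+t\beta$ under (b).*

*Proof.* Either condition makes the witnesses distinct, which gives the first claim.

**(a)** We build a list, initially empty. Before each round we *pad* it: while some small set outside the list would be light if appended, we append the first such set in a fixed order. This terminates. The padded list before round $u$ is $\mathcal F_{u-1}$-measurable. By Lemma 2(ii), $R_u$ is exceptional for it with probability at most $\beta$.

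If round $u$ is marked and $R_u$ is not exceptional, we append $Y_u$. We claim that $Y_u$ is new and heavy. Suppose that $X_u$ contained an entry of the padded list. The first such entry survives $R_u$ by $(\ast)$, so it is heavy. Padding adds only light entries, so it is an earlier witness, contradicting (a). Thus $X_u$ contains no entry, and $Y_u$ is new. Since padding had stopped, $Y_u$ is heavy.

By Lemma 2(i), at most $\Lambda$ witnesses are ever appended. Every other marked round has an exceptional $R_u$, and there are at most $t\beta$ such rounds in expectation.

**(b)** Let $\mathcal U_u$ be the family of small sets that are not contained in $X_i$ for any marked $i<u$. Let $Z_u(W)$ count the members of $\mathcal U_u$ contained in $W$. With harmonic numbers $H(z)=\sum_{j=1}^z1/j$ and $H(0)=0$, define
$$\Phi_u=\mathbb E_W\,H(Z_u(W)),$$
where the expectation is only over a fresh $(\sigma/K)$-random set $W$. Then $\Phi_u$ is nonnegative and nonincreasing in $u$, and $\Phi_1\le1+d\ln(k+1)$.

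Let $b_u$ be the fraction of orderings of $\mathcal U_u$ for which $R_u$ is exceptional. Since $\mathcal U_u$ is $\mathcal F_{u-1}$-measurable, Lemma 2(ii) gives $\mathbb E b_u\le\beta$.

Suppose round $u$ is marked. Then $\mathcal U_{u+1}$ is obtained by deleting the members of $\mathcal U_u$ contained in $X_u$. We have $H(z)-H(z')\ge(z-z')/z$ for $z\ge1$ and $0\le z'\le z$. Therefore
$$\Phi_u-\Phi_{u+1}\ge\mathbb E_W\left[\frac{Z_u(W)-Z_{u+1}(W)}{Z_u(W)}\right],$$
with $0/0$ read as $0$. Order $\mathcal U_u$ uniformly at random. The right side is the probability, over the ordering and $W$, that $W$ contains a member and that the first such member is a subset of $X_u$.

Fix an ordering for which $R_u$ is not exceptional. By (b), $Y_u\in\mathcal U_u$, so $X_u$ contains some member. The first member contained in $X_u$ is heavy by $(\ast)$. By Lemma 2(i), it is also the first member contained in $W$ with probability at least $1/\Lambda$. Averaging over orderings gives $\Phi_u-\Phi_{u+1}\ge(1-b_u)/\Lambda$.

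In every round, then,
$$\mathbf 1_{u\text{ marked}}\le\Lambda(\Phi_u-\Phi_{u+1})+b_u .$$
Summing over $u$ and taking expectations proves the claim. ∎

*Proof of Theorem 3.* **(i)** If the task $T$ is learned, the loss is zero. Otherwise, let $W$ attain $L_T(s)$. Since $D_W(s)\subseteq T$, equation (1) gives
$$V_T^{\pi_W}(s)\ge V_W^*(s)-r_\Delta\tau_d=L_T(s)-r_\Delta\tau_d .$$
By (1) and monotonicity,
$$V_T^*(s)\le V^*_{D_T(s)}(s)+r_\Delta\tau_d\le U_T(s)+r_\Delta\tau_d .$$
Subtract, average over $\rho$, and use that (6) fails.

**(ii) and (iii).** Write $U_u,L_u$ for the bounds computed at the start of round $u$, and $V_u=V^*_{T_u}$. Let $\mathcal L\subseteq\{1,\dots,t\}$ be the rounds in which the agent learns. Since the library contains $\varnothing$ and $\mathcal G$, the numbers $U_u(s),L_u(s),V_u(s)$ are defined and lie in
$$I_s=[V_\varnothing^*(s),V^*_{\mathcal G}(s)],$$
an interval of length at most $r_\Delta$. For $v\in I_s$, let
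$$A(s,v)=\#\{u\in\mathcal L:L_u(s)<v\le V_u(s)\},\qquad B(s,v)=\#\{u\in\mathcal L:V_u(s)\le v<U_u(s)\}.$$
By (6) and the inequality $(U_u-L_u)_+\le(V_u-L_u)_++(U_u-V_u)_+$,
$$\alpha|\mathcal L|\le\mathbb E_{s\sim\rho}\int_{I_s}\big(A(s,v)+B(s,v)\big)\,dv.\tag{8}$$

Fix $(s,v)$. Any small subset of $T_u$ is covered by the features in some small subset of $X_u$, by choosing one feature per goal. We make all choices below by a fixed rule, so they are adapted.

Mark the rounds counted by $A(s,v)$, and let $Y_u\subseteq X_u$ cover $D_{T_u}(s)$. If $i<u$ are marked, then $T_i$ is in the library in round $u$, and $V_i(s)\ge v>L_u(s)$. Hence $D_{T_i}(s)\not\subseteq T_u$, so $Y_i\not\subseteq X_u$. This is condition (a).

Next, mark the rounds counted by $B(s,v)$. Since $U_u(s)>v$, there is a small $C\subseteq T_u$ such that every library task containing $C$ has value greater than $v$ at $s$. Let $Y_u\subseteq X_u$ cover $C$. If $i<u$ is marked, then $V_i(s)\le v$, so $C\not\subseteq T_i$ and $Y_u\not\subseteq X_i$. This is condition (b).

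Lemma 3 and (8) now give (ii), since $N_t=2+|\mathcal L|$. For a smooth stream, they give
$$\mathbb E|\mathcal L|\le\frac{r_\Delta}{\alpha}\Big(\Lambda_K\big(2+d\ln(k+1)\big)+2t\beta_K\Big).$$
Take $K=\lceil2\ln(2/\sigma)+\frac2d\ln t\rceil$, so that $t\beta_K\le1$.

If $t\ge(2/\sigma)^d$, then $K\le4(1+\frac{\ln t}{d})$. The bracket is at most
$$\Lambda_K\big(4+d\ln(k+1)\big)\le7^d\Lambda_K\ln(k+1),$$
and (iii) follows because $28e<77$.

If $t<(2/\sigma)^d$, each gap in (6) is at most $r_\Delta$. Then $|\mathcal L|\le tr_\Delta/\alpha\le(2/\sigma)^dr_\Delta/\alpha$, which also implies (iii). ∎

### A.6 Proof of Theorem 4

**(i)** Put $\ell=\lfloor\ln t/(8\sigma d)\rfloor$. The assumptions give $\ln t\ge8d$ and $\sigma^{-d}\le t^{1/4}$. Consequently,
$$\ell\ge2,\qquad \ell\ge\frac{\ln t}{16\sigma d},\qquad d\ell\le\frac{\sqrt n}{8},\qquad \ell^d\le\sigma^{-d}e^{(\ln t)/8}\le t .$$

*Designs.* Fix disjoint blocks $P_1,\dots,P_{d-1}$ of $\ell$ goals each. The remaining goals form a pool $P$ of size at least $n/2$. A *transversal* $x$ is a set with one goal from each block. For $d=1$, the only transversal is empty.

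A *design* assigns to each transversal $x$ an $\ell$-element set $B_x\subseteq P$. Its *edges* are the $\ell^d$ sets $x\cup\{g\}$ with $g\in B_x$. The number of designs is
$$\binom{|P|}{\ell}^{\ell^{d-1}}\ge(4\sqrt n)^{\ell^d}.$$

*Environments.* An environment is specified by $n$ designs. It has the $n$ goals, states $s_j,s_j'$ for $j=1,\dots,n$, an absorbing non-goal state with zero reward, and the post-termination state. There are $\ell^d$ actions.

- At $s_j'$, the actions correspond to the edges of design $j$. Each pays zero and leads to a uniformly random goal of its edge.
- At $s_j$, a fixed action $a_0$ pays zero and leads to $s_j'$. Every other action pays $\gamma^2(1-\frac1{2d})$ and leads to the absorbing state.

A deterministic policy can reach at most $d$ goals from any pair, so $\tau_d=0$. Moreover,
$$Q_T^*(s_j,a_0)=\frac{\gamma^2}{d}\max_{E\text{ an edge of design }j}|E\cap T|.$$
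This takes at most $d+1$ values. If $T$ contains an edge of design $j$, then $a_0$ is the unique optimal action at $s_j$. Otherwise $a_0$ is suboptimal.

*The stream separates all environments.* A *pattern* is a triple $(x,g,B)$ consisting of a transversal $x$, an $\ell$-element set $B\subseteq P$ and a goal $g\in P\setminus B$. A task *realises* it if the task contains $x\cup\{g\}$ and no other goal of $P_1\cup\dots\cup P_{d-1}\cup B$. A $\sigma$-random task does so with probability at least
$$\sigma^d(1-\sigma)^{d\ell}\ge\sigma^de^{-2\sigma d\ell}\ge t^{-1/2}.$$
There are at most $n^{d+\ell}\le e^{n/4}$ patterns. Since $\sqrt t\ge n$, all are realised by the stream except with probability at most $e^{n/4-n}\le\frac14$. Call such a stream *complete*.

Two distinct designs have $g\in B_x\setminus B_x'$ for some $x$ and $g$. A task realising $(x,g,B_x')$ contains an edge of the first and no edge of the second. On a complete stream, any two distinct environments thus have disjoint sets of optimal actions at some $s_j$ in some round.

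*Counting.* Fix a complete stream and the agent's seed. For each learned task, record its goal set, the round in which it was learned, and its $n$ values $Q^*_W(s_j,a_0)$. There are at most
$$2^n\cdot t\cdot(d+1)^n\le2^{3dn}$$
possible entries. The values of the other actions at $s_j$ are constants, so the sequence of entries determines the agent's actions at all $s_j$ in all rounds. Distinct environments on which the agent makes no error therefore have distinct sequences.

Let $m=\ell^d\log_2n/(6d)$. There are at most $2\cdot2^{3dnm}=2(\sqrt n)^{n\ell^d}$ sequences of length at most $m$, while there are at least $(4\sqrt n)^{n\ell^d}$ environments. The agent is thus error-free with at most $m$ learned tasks on at most a quarter of them.

Averaging over the stream and the seed, its success probability in a uniformly random environment is at most $\frac14+\frac14$. The same bound holds for some fixed environment. Since $6d\le6^d$, we have $m\ge(\ln t/(96\sigma d))^d\log_2n$, which proves (i).

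**(ii)** Use the same environments with $d=1$, $P=\mathcal G$ and $\ell=\lfloor n/2\rfloor$, for $n\ge4$. They are deterministic, and the singleton tasks separate any two of them. There are at least $2^{n\lfloor n/2\rfloor}$ environments and at most $2\cdot2^{3nm}$ sequences of length at most $m$. Hence $m=\Omega(n)$. ∎

*Remark.* In any environment of part (i), a complete stream includes, for each edge $x\cup\{g\}$ of design 1, a task containing that edge and no other. To see this, take a pattern with $B\supseteq B_x\setminus\{g\}$. A deterministic policy that loses less than $\gamma^2/(2d)$ on this task from $s_1$ must choose that edge. An agent that serves each task to this accuracy by replaying a stored deterministic policy therefore needs at least $\ell^d\ge(\ln t/(16\sigma d))^d$ policies.

## B Algorithms

**Algorithm 1: composition from random tasks.** Input: $d,\sigma,\delta$.

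1. Learn $\mathcal G$ and set $\mathcal W=\{\mathcal G\}$.
2. In round $t$, let $K$ be the least power of two that is at least $\kappa_t$. If this value is new, learn $m_K$ independent $(\sigma/K)$-random tasks, with $m_K$ as in (7), and add them to $\mathcal W$.
3. Receive $T_t$ and act greedily with respect to (4). Return to step 2.

**Algorithm 2: certified composition from presented tasks.** Input: $d,\rho,\alpha$.

1. Learn $\varnothing$ and $\mathcal G$ with their labels, and set $\mathcal W=\{\varnothing,\mathcal G\}$.
2. In round $t$, receive $T_t$ and compute $U_{T_t}$ and $L_{T_t}$.
3. If (6) holds, learn $T_t$ with its labels, add it to $\mathcal W$, and follow $\pi_{T_t}$. Otherwise, from start state $s$, follow the stored policy attaining $L_{T_t}(s)$. Return to step 2.
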